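\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1}}

\title{When to Stop Asking? One Inequality for the Error\\ and the Cost of an Adaptive Stopping Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Crowdsourced labels are often bought one vote at a time, with a stopping rule deciding when enough votes are in. Abraham, Alonso, Kandylas, Patel, Shelford and Slivkins proposed such a rule and bounded its error probability and expected cost. We give a simpler proof of both bounds. A single random variable, evaluated when the rule stops, has mean at most $2$, and it is large on every run that is wrong or long. The proof invokes no concentration inequality, no union bound over rounds and no summation of tail probabilities. It yields explicit constants and extends to any number of answers. We also correct a constant in the original statement: the $O(\delta)$ error bound holds exactly when the logarithm in the threshold is at least twice the natural one.
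\end{abstract}

\xhdr{Keywords:} Crowdsourcing; label quality; stopping rules; sequential tests; method of mixtures.

\section{Introduction}

A requester who posts a multiple-choice question on a crowdsourcing platform pays for every reply. More replies make the majority more reliable, but the number needed depends on the difficulty of the question, which is unknown. It therefore makes sense to watch the votes arrive and to stop once one answer is far enough ahead.

Abraham et al.~\cite{source} do so with a threshold of the form $\sqrt{t\log(t^2/\delta)}-\eps t$ on the lead after $t$ votes. Their theoretical result \cite[Lemma~5.1]{source} concerns a question whose two most likely answers differ in probability by $\eps_0$. It says that the error probability is $O(\delta)$ if $\eps_0\ge\eps$, and that the expected number of votes is $O(\rho^{-2}\log\frac1{\delta\rho})$, where $\rho=\eps+\eps_0$. Their proof controls the vote count in every round by the Azuma--Hoeffding inequality. It then takes a union bound over rounds for the error, and sums a series of tail probabilities for the cost.

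This paper offers (1) a simpler proof and (2) the exact range of thresholds for which the result is true.

\xhdr{1. A proof from one inequality.}
We evaluate one quantity, in the round $T$ in which the rule stops. Let $Z_t$ be the vote difference after $t$ rounds minus its mean, and put $R=\frac1T\exp(Z_T^2/2T)$. Then $\E[R]\le2$, essentially because the probabilities of all possible runs add up to $1$ for every value of the bias. Reading $\log$ as $2\ln$, every run satisfies
\[
\mathbf 1\{\text{wrong answer}\}\le\delta R\quad(\text{if }\eps_0\ge\eps),
\qquad\qquad T\le t_0+\delta R,
\]
where $t_0$ is a number of the claimed order. Taking expectations proves both bounds. Besides elementary calculus, the only ingredient is the beta integral.

\xhdr{2. The constant in the threshold.}
The base of the logarithm is not specified in~\cite{source}, and it matters. We write $\log=\kappa\ln$. The cost bound holds for every $\kappa>0$. The $O(\delta)$ error bound holds for $\kappa\ge2$, and we show that it is false for every $\kappa<2$, which includes natural and binary logarithms. Thus our proof covers each claim for every base for which it is true. For the natural logarithm it gives error at most $2\sqrt\delta$, and the exponent $1/2$ cannot be improved.

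\medskip
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:rule} contains the proof. Section~\ref{sec:constant}, on which the proof does not depend, gives the counterexample for $\kappa<2$. Section~\ref{sec:conclusions} concludes.

\section{Related work}
\label{sec:related}

Abraham, Alonso, Kandylas and Slivkins \cite[Theorem~2.1]{survey} treat the case $\eps=0$, also by the Azuma--Hoeffding inequality and a union bound. These tools remain in use for related rules: see Liu et al.~\cite{bars} for the union bound over rounds, and Hsu and Shekhar~\cite{hsu} for the tail sum. We know of no proof written for the rule of~\cite{source} other than the original one.

Averaging over the unknown parameter is the method of mixtures of Ville~\cite{ville}, Wald~\cite{wald} and Robbins~\cite{robbins}. The uniform average that we use is the one behind Robbins' confidence sequence for a coin, which Ding et al.~\cite{ding} turn into a stopping rule. Ryu and Bhatt \cite[Corollary~3.4]{ryu} combine a beta mixture with the inequalities of Ville and Pinsker to obtain a Hoeffding bound valid in all rounds at once; see also Orabona and Jun~\cite{orabona}. The derivative computed in our proof is the textbook proof of Pinsker's inequality for two outcomes~\cite{cover}.

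Closest to our inequality $\E[R]\le2$ is a theorem of de la Pe\~na, Klass and Lai \cite[Theorem~2.1]{pena}, who use a Gaussian mixture and deduce tail and moment bounds for self-normalized sums. Together with Hoeffding's lemma and optional stopping, their theorem implies our inequality with a larger constant. We therefore do not claim the inequality as new. Our contribution is to reduce both parts of the result of~\cite{source} to it, run by run, and to prove it in a form that needs no martingale theory.

The passage to several answers uses the convexity comparison between bounded and two-valued variables that goes back to Hoeffding~\cite{hoeffding}. The counterexample uses Wald's likelihood ratio argument~\cite{wald}. Boyarskaya and Ipeirotis~\cite{margin} discuss the connection between Wald's test and voting with a constant threshold.

\section{Preliminaries}
\label{sec:prelim}

We consider one question, called a HIT (human intelligence task), that receives one vote per round. A \emph{stopping rule} decides from the votes so far whether to ask for another. Its \emph{cost} is the number $T\ge1$ of votes it uses. The rule is \emph{bounded} if $T$ is at most some fixed number for all vote sequences. A \emph{transcript} is a sequence of votes that the rule may see from the start until it stops.

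\xhdr{Probabilistic Assumptions.}
As in the analysis in~\cite{source}, the votes are independent and identically distributed. The most likely answer is called \emph{correct}, and the \emph{bias} $\eps_0$ is the amount by which its probability exceeds that of the next answer.

Suppose there are two answers, $A$ and $B$, and each vote is $A$ with probability $r$. A transcript $x$ of length $t$ with $a$ votes for $A$ then has probability $P_r(x)=r^a(1-r)^{t-a}$. For a bounded rule,
\begin{equation}\label{eq:facts}
\sum_x P_r(x)=1\quad\text{for every }r\in[0,1],
\qquad\text{and}\qquad
\int_0^1P_r(x)\,dr=\frac1{(t+1)\binom ta}.
\end{equation}
The first identity says that exactly one transcript occurs. The second is the beta integral.

\section{Stopping rule for anonymous workers}
\label{sec:rule}

\subsection{Algorithm}

We begin with two answers. Let $V_{A,t}$ and $V_{B,t}$ count their votes after $t$ rounds, and let $D_t=V_{A,t}-V_{B,t}$. Fix $\delta\in(0,1)$, $\eps>0$ and $\kappa>0$. The rule of~\cite{source} stops in the first round $t\ge1$ in which
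\begin{equation}\label{eq:rule}
|D_t|\ \ge\ \sqrt\kappa\,f(t)-\eps t,
\qquad\text{where } f(t)=\sqrt{t\ln(t^2/\delta)}.
\end{equation}
It returns the answer with more votes, and we break ties by a fair coin.

\xhdr{Discussion.}
In the notation of~\cite{source}, $\sqrt\kappa f(t)=C_t\sqrt t$ with $C_t=\sqrt{\log(t^2/\delta)}$ and $\log=\kappa\ln$. The right-hand side of~\eqref{eq:rule} is eventually negative, so the rule is bounded.

\subsection{Analysis}

\begin{theorem}\label{thm:main}
Run rule~\eqref{eq:rule} on a HIT with two answers and bias $\eps_0$, and let $\rho=\eps+\eps_0$.
\begin{description}
\item[(a)] If $\eps_0\ge\eps$ and $\kappa\ge1$, the error probability is at most $2\delta^{\kappa/2}$. For $\kappa\ge2$ this is at most $2\delta$.
\item[(b)] $\E[T]\le t_0+2\delta$, where $t_0=\max\bigl\{1,\ 8c^2\rho^{-2}\ln\frac{2c}{\delta\rho}\bigr\}$ and $c=2\sqrt\kappa+5$.
\end{description}
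\end{theorem}

For fixed $\kappa$, the bound in (b) is $O(\max\{1,\rho^{-2}\ln\frac1{\delta\rho}\})$, as one sees by treating $\rho\le1/2$ and $\rho>1/2$ separately. This is the bound of~\cite{source}, where the maximum with $1$, needed because $T\ge1$, is implicit.

\begin{proof}
Name the answers so that $p=\Pr[A]=(1+\eps_0)/2$, and let $Z_t=D_t-\eps_0t$. We first show that \emph{every} bounded stopping rule satisfies
\begin{equation}\label{eq:key}
\E[R]\le2,\qquad\text{where } R=\frac1T\exp\Bigl(\frac{Z_T^2}{2T}\Bigr).
\end{equation}
On a transcript $x$ of length $t$ with $a$ votes for $A$ we have $Z_T=2(a-pt)$. So $x$ contributes $h(p)/t$ to $\E[R]$, where $h(r)=P_r(x)\,e^{2(a-rt)^2/t}$. For $0<r<1$,
\[
(\ln h)'(r)=(a-rt)\Bigl(\frac1{r(1-r)}-4\Bigr).
\]
The second factor is nonnegative, so $h$ attains its maximum over $[0,1]$ at $r=a/t$. Since $\binom taP_{a/t}(x)$ is a probability,
\[
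\frac{h(p)}t\ \le\ \frac{P_{a/t}(x)}t\ \le\ \frac1{t\binom ta}\ \le\ 2\int_0^1P_r(x)\,dr .
\]
By~\eqref{eq:facts}, summing over $x$ gives~\eqref{eq:key}.

\smallskip
\emph{Part (a).} If the rule returns $B$, then $-D_T\ge\sqrt\kappa f(T)-\eps T$. As $\eps_0\ge\eps$, this gives $-Z_T\ge\sqrt\kappa f(T)$. Hence $R\ge(T^2/\delta)^{\kappa/2}/T\ge\delta^{-\kappa/2}$, which by~\eqref{eq:key} happens with probability at most $2\delta^{\kappa/2}$.

\smallskip
\emph{Part (b).} By~\eqref{eq:key}, it suffices to show that $T>t_0$ implies $T\le\delta R$. So let $T>t_0$. The inequality $\ln T\le\ln u+T/u$ with $u=(2c/\rho)^2$ gives
\[
\ln\frac{T^2}\delta\ \le\ 4\ln\frac{2c}{\delta\rho}+\frac{\rho^2T}{2c^2}\ \le\ \frac{\rho^2T}{c^2},
\]
that is, $\rho T\ge cf(T)$. Also $T\ge2$, so $T-1\ge T/2$ and $f(T)\ge1$. The rule did not stop in round $T-1$, and therefore
\[
Z_T\ \le\ 1+Z_{T-1}\ \le\ 1+\sqrt\kappa f(T)-\rho(T-1)
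\ \le\ \Bigl(1+\sqrt\kappa-\frac c2\Bigr)f(T)\ =\ -\frac32f(T).
\]
Thus $Z_T^2\ge2f(T)^2$, which means $R\ge T/\delta$.
\end{proof}

\xhdr{Extension to multiple answers.}
With $k$ answers, the rule of~\cite{source} replaces $|D_t|$ in~\eqref{eq:rule} by the lead of the most frequent answer over the runner-up.

\begin{corollary}
With $k\ge2$ answers, Theorem~\ref{thm:main} holds with the bounds $2(k-1)\delta^{\kappa/2}$ in (a) and $t_0+2(k-1)\delta$ in (b).
\end{corollary}

\begin{proof}
Let $A$ be a most likely answer. For $B\ne A$ put $\eps_B=\Pr[A]-\Pr[B]\ge\eps_0$ and $Z^B_t=V_{A,t}-V_{B,t}-\eps_Bt$, and define $R_B$ from $Z^B$ as in~\eqref{eq:key}.

To see that $\E[R_B]\le2$, relabel each vote outside $\{A,B\}$ as $A$ or $B$ by a fair coin. The relabeled votes form a two-answer HIT with bias $\eps_B$. Define $Z'$ and $R'$ from them, with the same $T$. Given the original votes, $T$ is fixed and $Z'_T$ has mean $Z^B_T$, so $\E[R_B]\le\E[R']$ by convexity. We may also draw the relabeled votes first, and then draw each original vote from its conditional distribution using an independent seed. For fixed seeds, $T$ is the cost of a bounded rule on the relabeled votes, so $\E[R']\le2$ by~\eqref{eq:key}.

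If the rule returns $B\ne A$, then $V_{B,T}-V_{A,T}$ is at least the lead, and the argument for (a) gives $R_B\ge\delta^{-\kappa/2}$. If $T>t_0$, let $B$ be the most frequent answer other than $A$ after round $T-1$. Then $V_{A,T-1}-V_{B,T-1}$ is at most the lead, and the argument for (b) gives $R_B\ge T/\delta$. Both bounds now follow from $\E[\sum_{B\ne A}R_B]\le2(k-1)$.
\end{proof}

\xhdr{Rounded thresholds.}
An option mentioned in~\cite{source} is to round the threshold at random to an adjacent integer. Inequality~\eqref{eq:key} still holds, by conditioning on the rounding. In (b) it suffices to increase $c$ by $2$. In (a) we get $\sqrt\kappa f(T)\le|Z_T|+1$. Since $|Z_T|\le2T$, this implies $\kappa f(T)^2\le Z_T^2+5T$, so the error bound grows by a factor of at most $e^{5/2}$.

\section{The constant in the threshold}
\label{sec:constant}

Hoeffding's inequality bounds $\Pr[\,|Z_t|\ge\sqrt\kappa f(t)\,]$ by $2(\delta/t^2)^{\kappa/2}$. The proof in~\cite{source} uses the value $O(\delta/t^2)$ here, so it needs $\kappa\ge2$. The statement needs this as well.

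\begin{proposition}\label{prop:lower}
Fix $\kappa>0$ and a HIT with two answers and bias $\eps_0=\eps\in(0,1)$. As $\delta\to0$, the error probability of rule~\eqref{eq:rule} is at least $\delta^{\gamma+o(1)}$, where
\[
\gamma=\frac\kappa{4\eps}\ln\frac{1+\eps}{1-\eps}.
\]
\end{proposition}

\begin{proof}
The threshold in~\eqref{eq:rule} is nonpositive in some round $n=O(\ln\frac1\delta)$, so $T\le n$. Since $C\sqrt t-\eps t\le C^2/(4\eps)$ for all $C$, the threshold is at most $\frac\kappa{4\eps}\ln(n^2/\delta)$ up to round $n$. The lead changes by $1$ per round, so
\[
|D_T|\ \le\ H:=1+\frac\kappa{4\eps}\ln\frac{n^2}\delta=\Bigl(\frac\kappa{4\eps}+o(1)\Bigr)\ln\frac1\delta .
\]
Let $A$ be correct and $\theta=(1-\eps)/(1+\eps)$. Exchanging $A$ and $B$ permutes the transcripts and multiplies the probability of each by $\theta^{D_T}\ge\theta^H$. It also exchanges right and wrong outputs, and ties contribute equally to both. So the error probability $q$ satisfies $q\ge\theta^H(1-q)$. Hence $q\ge\theta^H/2=\delta^{\gamma+o(1)}$.
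\end{proof}

As $\eps\to0$ we have $\gamma\to\kappa/2$. The exponent in Theorem~\ref{thm:main}(a) is therefore the best one valid for all $\eps$, and for each $\kappa<2$ there is a fixed $\eps$ for which the error is not $O(\delta)$. For example, $\eps=\eps_0=1/2$ gives $\gamma<0.55$ with the natural logarithm and $\gamma<0.8$ with the binary logarithm.

\section{Discussion and Conclusions}
\label{sec:conclusions}

The original analysis has three probabilistic steps: an imported concentration inequality, a union bound over rounds, and a tail sum. Inequality~\eqref{eq:key} replaces all three, and the rest is arithmetic on a single run. The complete proof is about as long as the original is with the Azuma--Hoeffding inequality left unproved. It also covers the natural logarithm, for which the series in the original argument is harmonic and diverges.

The proof explains the factor $t^2$ in the threshold when $\kappa=2$. One factor of $t$ pays for averaging over the bias. The other allows each atypical run to be weighted by its length, which is why the cost bound needs no probabilistic argument of its own.

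The correction in Section~\ref{sec:constant} does not affect the experiments in~\cite{source}, where the coefficient of $\sqrt t$ is a tuned constant. We have not treated the weighted rule of that paper, for which it states no theorem.

\end{document}
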